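\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\setS}{\mathcal{S}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Only linear dampers synchronize all connected directed arrays of harmonic oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical harmonic oscillators are studied under pairwise, unidirectional velocity coupling. Each coupling is a positive multiple of one locally Lipschitz function $\gamma$ with $s\gamma(s)>0$ for $s\neq0$, and the weights at each oscillator sum to at most one. It is shown that, at any fixed frequency $\omega$, all such arrays with a directed spanning tree synchronize if and only if $\gamma$ is linear. For every nonlinear $\gamma$, any finite set of states is part of a periodic solution of some strongly connected array. This disproves Tuna's conjecture that nonlinear dampers give global synchronization at all frequencies. If the nonlinear $\gamma$ is also nondecreasing and globally Lipschitz, two further results hold. Under a doubling condition, which saturation and $\tanh$ satisfy, synchronization can fail for an open set of initial conditions. Under a positive lower sector bound, the smallest connected array with an asynchronous $2\pi/\omega$-periodic solution has size of exact order $\omega$ as $\omega\to\infty$.
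\end{abstract}

\section{Introduction}

Whether identical systems synchronize depends on their dynamics, on the graph that joins them, and on the law by which neighbors interact. For first-order agents the law hardly matters. Couplings that pull each agent toward its neighbors give agreement on every directed graph with a spanning tree \cite{moreau05,lin07}. Harmonic oscillators synchronize on the same graphs when they are coupled by linear dampers \cite{ren08}. For nonlinear coupling of higher-order systems the main tool is passivity, which calls for symmetry of the graph or other restrictions on the interconnection \cite{arcak07,stan07,yue24}.

Tuna \cite{tuna09} asked whether harmonic oscillators joined by unidirectional nonlinear dampers synchronize. He observed that the time-averaged array is a first-order agreement system. From this he deduced that any given connected array synchronizes, semiglobally and approximately, once the frequency is high enough; see also \cite{cai10}. In \cite{tuna10} he extended the method to Li\'enard oscillators whose phases start in a semicircle. On the basis of simulations he conjectured in \cite[Sec.~1]{tuna09} that harmonic oscillators synchronize globally whatever the frequency.

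In this paper we determine all dampers for which the conjecture is true. We fix a locally Lipschitz characteristic $\gamma$ with $s\gamma(s)>0$ for $s\neq0$, and a frequency $\omega$, which may be as high as one likes. We allow all weighted directed graphs in which the weights at each oscillator sum to at most one. Our main result is that {\em every connected array synchronizes if and only if $\gamma$ is linear} (Theorem~\ref{thm:main}). With any departure from linearity, however slight, a strongly connected array can hold any prescribed finite pattern of amplitudes and phases forever (Theorem~\ref{thm:pattern}).

We do not claim that these periodic solutions are stable. We can say more when the nonlinear damper is nondecreasing and globally Lipschitz. Under a doubling condition, synchronization can fail for an open set of initial conditions, and it can also fail on a balanced graph with equal weights (Theorem~\ref{thm:open}). Under a positive lower sector bound, the number of oscillators needed for an asynchronous solution of period $2\pi/\omega$ is of exact order $\omega$ for large $\omega$ (Theorem~\ref{thm:size}). None of this conflicts with \cite{tuna09,tuna10}, where the array is fixed before the frequency is chosen.

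The proof has three steps. We first study the sinusoids that an acyclic array can generate from a few freely running oscillators, and show that their complex amplitudes form a convex set (Section~\ref{sec:cascade}). Averaging suggests that this set is the convex hull of the amplitudes we started with. We then show that, for nonlinear $\gamma$, it can be the whole plane (Section~\ref{sec:escape}). Finally we feed the generated signals back to the free oscillators (Section~\ref{sec:fail}).

Three older ideas have counterparts in the argument. Harmonics carry reactive power and so shift the fundamental component, as Groszkowski showed for a single oscillator \cite{groszkowski33}. A small angular offset can stop a long cyclic pursuit from collapsing \cite{pavone07}. A closed convex set with more than one point that is invariant under $(A,B)\mapsto A+\lambda(B-A)$, with $\lambda$ nonreal, is the whole plane \cite[Thm.~2.18]{fenner}. We need a variant of the last fact in which the operation is available at only one length scale.

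\section{Preliminaries}

Weights $a_{ij}\geq0$, with $i,j=1,\ldots,m$ and $a_{ii}=0$, define a directed graph that has an edge from $i$ to $j$ when $a_{ij}>0$. We then say that $i$ {\em listens to} $j$. The graph is {\em connected} if some node can be reached by a directed path from every other node, and {\em strongly connected} if all nodes have this property. It is {\em balanced} if $\sum_j a_{ij}=\sum_j a_{ji}$ for all $i$.

A {\em damper} is a locally Lipschitz function $\gamma:\Real\to\Real$ with $s\gamma(s)>0$ for $s\neq0$. It need not be odd or monotone. Every nonzero coupling function allowed in \cite{tuna09,tuna10} is a damper. A damper is a {\em power law} if $\gamma(s)=c|s|^{n-1}s$ for some $c>0$ and real $n\geq1$. We write $\gamma'$ for a locally bounded Borel version of the derivative. The following conditions are assumed only where stated.
\begin{itemize}
\item[\bf (D1)] $\gamma$ is nondecreasing and globally Lipschitz.
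\item[\bf (D2)] The function $\mu(s):=\gamma(s)-\gamma(-s)$ satisfies $\sup_{s\geq1}\mu(2s)/\mu(s)<\infty$.
\item[\bf (D3)] $\inf_{s\neq0}\gamma(s)/s>0$.
\end{itemize}
Under (D1), condition (D2) holds whenever $\gamma$ is bounded or satisfies (D3).

A {\em signal} is a continuous $2\pi$-periodic real function with zero mean. Signals carry the uniform norm. For $z\in\Complex$ and a function $F$ on $[0,2\pi]$ we put
\[
\sigma_z(t):=\re(ze^{\ii t}),\qquad \Pi F:=\int_0^{2\pi}F(t)e^{-\ii t}\,dt .
\]
A {\em disc} is a closed disc in $\Complex$ of positive radius. A {\em rigid motion} is a map $z\mapsto e^{\ii\theta}z+z_0$.

\section{Problem statement}

Given a damper $\gamma$ and a frequency $\omega>0$, we study the array
\begin{equation}\label{eqn:array}
\dot q_i=\omega p_i,\qquad
\dot p_i=-\omega q_i+\sum_j a_{ij}\gamma(p_j-p_i),\qquad i=1,\ldots,m .
\end{equation}
The state of oscillator $i$ is $\xi_i=(q_i,p_i)$. Solutions exist for all $t\geq0$, because the coupling terms cannot increase $\max_i|p_i|$. A solution is {\em asynchronous} unless $\xi_i(t)-\xi_j(t)\to0$ for all $i,j$. The array {\em synchronizes} if it has no asynchronous solution.

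Multiplying $\omega$ and all weights by the same factor only changes the unit of time. For the frequency to have a meaning we therefore consider {\em normalized} arrays, those with $\sum_j a_{ij}\leq1$ for all $i$. Our problem is this.
\begin{center}
{\em For which pairs $(\gamma,\omega)$ does every connected normalized array synchronize?}
\end{center}
Linear dampers $\gamma(s)=cs$ qualify at every frequency \cite{ren08}. Indeed, the disagreement modes solve $s+\omega^2/s=-c\lambda$, where $\lambda$ is a nonzero eigenvalue of the graph Laplacian, and $\re\lambda>0$ forces $\re s<0$. We will show that no other damper qualifies at any frequency.

\section{Change of coordinates}

In all proofs we take $\omega t$ as the new time and write $a_{ij}$ for $a_{ij}/\omega$. The frequency is then one, and normalization reads $\sum_j a_{ij}\leq1/\omega$. As in \cite{tuna10} we pass to a rotating frame. With $x_i:=e^{-\ii t}(p_i+\ii q_i)$, the array becomes
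\begin{equation}\label{eqn:rot}
\dot x_i=e^{-\ii t}\sum_j a_{ij}\gamma(p_j-p_i),\qquad p_i=\re(x_ie^{\ii t}).
\end{equation}
We have $|x_i-x_j|=|\xi_i-\xi_j|$, and a free oscillator has constant $x_i$.

A single oscillator driven by {\em inputs} $y_1,\ldots,y_k$ with weights $a_j>0$ is called a {\em follower}. Its equation is
\begin{equation}\label{eqn:follower}
\dot x=e^{-\ii t}\sum_j a_j\gamma(y_j-p),\qquad p=\re(xe^{\ii t}),
\end{equation}
and $p$ is its {\em output}. Along its solutions,
\begin{equation}\label{eqn:energy}
\frac12\frac{d}{dt}|x|^2=p\sum_j a_j\gamma(y_j-p).
\end{equation}
The mean force that an input $y$ exerts at $z\in\Complex$ is measured by
\[
G_y(z):=\Pi\gamma(y-\sigma_z),
\]
which is locally Lipschitz in $y$ and $z$. If the inputs are signals and the weights are $\varepsilon a_j$, then $x$ moves by $O(\varepsilon)$ during a period, and
\begin{equation}\label{eqn:average}
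x(t_0+2\pi)=x(t_0)+\varepsilon\sum_j a_jG_{y_j}(x(t_0))+O(\varepsilon^2)
\end{equation}
uniformly for bounded $x(t_0)$. For a sinusoidal input a shift of the integration variable gives
\begin{equation}\label{eqn:rho}
G_{\sigma_w}(z)=\rho(|w-z|)\frac{w-z}{|w-z|},\qquad
\rho(r):=\int_0^{2\pi}\gamma(r\cos t)\cos t\,dt .
\end{equation}
Up to a constant factor this is \cite[Lemma~2]{tuna10}. The function $\rho$ is odd, locally Lipschitz, and positive on $(0,\infty)$.

The next lemma lets us linearize about a sinusoid although $\gamma$ is only Lipschitz.

\begin{lemma}\label{lem:diff}
Let $r\neq0$, and let $w,\tilde w$ tend to $r\cos t$ in $C^1[0,4\pi]$. Then $\gamma(w)-\gamma(\tilde w)=K(t)(w-\tilde w)$, where $K$ stays bounded and tends to $\gamma'(r\cos t)$ in $L^1[0,4\pi]$.
\end{lemma}

\begin{proof}
Take $K=\int_0^1\gamma'(\theta w+(1-\theta)\tilde w)\,d\theta$. It suffices to show that $\gamma'(w)\to\gamma'(r\cos t)$ in $L^1$. Remove intervals of total length $\eta$ around the zeros of $\sin t$; they contribute $O(\eta)$. On the remaining intervals $w$ is eventually monotone, with $|\dot w|$ bounded below. There $\int|\psi(w(t))|\,dt\leq C_\eta\|\psi\|_{L^1}$ for every Borel function $\psi$, and the same holds with $r\cos t$ in place of $w$. On $[-|r|-1,|r|+1]$ write $\gamma'$ as a continuous function plus a remainder $\psi$ with $\|\psi\|_{L^1}\leq\eta/C_\eta$. The continuous part converges uniformly and the remainder contributes at most $2\eta$.
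\end{proof}

In particular $\rho'(r)=\int_0^{2\pi}\gamma'(r\cos t)\cos^2t\,dt$ for $r\neq0$. We also record that, for periodic $h\in C^1$, integration by parts gives
\begin{equation}\label{eqn:parts}
\int_0^{2\pi}\gamma'(r\cos t)\,h(t)\sin t\,dt=\frac1r\int_0^{2\pi}\gamma(r\cos t)\,\dot h(t)\,dt .
\end{equation}

\section{Signals generated by acyclic arrays}\label{sec:cascade}

In this section and the next, $\kappa>0$ is an arbitrary fixed bound on the total weight of a follower.

\begin{definition}\label{def:produce}
Signals $y_1,\ldots,y_k$ {\em produce} a signal $y$ if, for each $\eta>0$ and $t_0\in\Real$, there are positive weights with sum at most $\kappa$ and a disc $B$ with the following property. Every solution of \eqref{eqn:follower} with $x(t_0)\in B$ has $x(t_0+2\pi)$ in the interior of $B$ and satisfies $|p-y|<\eta$ on $[t_0,t_0+2\pi]$.
\end{definition}

For a finite set $Z\subset\Complex$, let $\F(Z)$ be the smallest closed set of signals that contains $\sigma_z$ for $z\in Z$ and contains every signal produced by finitely many of its members. Define the closed set
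\[
\setS(Z):=\{z\in\Complex:\sigma_z\in\F(Z)\}.
\]
Equation~\eqref{eqn:follower} is preserved when $x(t)$ is replaced by $e^{\ii\theta}x(t+\theta)+z_0$ and each input $y(t)$ by $y(t+\theta)+\sigma_{z_0}(t)$. This symmetry and the minimality of $\F(Z)$ give two properties.
\begin{itemize}
\item[\bf (S1)] The map $Z\mapsto\setS(Z)$ commutes with rigid motions.
\item[\bf (S2)] If $Z'\subset\setS(Z)$ is finite, then $\setS(Z')\subset\setS(Z)$.
\end{itemize}

\begin{lemma}\label{lem:pull}
Let $z\in\setS(Z)$, $y\in\F(Z)$, and $G_y(z)\neq0$. Then $\setS(Z)$ contains points $z'\neq z$, arbitrarily close to $z$, such that $z'-z$ is a positive multiple of $G_y(z')$. Moreover, $\setS(Z)$ is convex.
\end{lemma}

\begin{proof}
By symmetry take $z=0$, and write $G=G_y$. There are arbitrarily small $s>0$ with
\begin{equation}\label{eqn:slope}
\rho'(s)\geq\frac{\rho(s)}{2s}.
\end{equation}
Otherwise $\rho(s)/\sqrt s$ would be decreasing on some interval $(0,s_0)$, contrary to $0<\rho(s)=O(s)$.

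Fix such an $s$. By Brouwer's theorem the map $e\mapsto G(se)/|G(se)|$ of the unit disc has a fixed point $e$, and $|e|=1$. Put $z'=se$ and $\delta=\rho(s)/|G(z')|$. The vector field
\[
V(x):=-\rho(|x|)\frac{x}{|x|}+\delta G(x)
\]
vanishes at $z'$. The derivative of its first term at $z'$ is symmetric, with eigenvalues $-\rho'(s)$ and $-\rho(s)/s$, both at most $-\rho(s)/(2s)$. Its second term has Lipschitz constant $O(\rho(s))$. So if $s$ is small, there is $c>0$ such that
\[
\re\big(\overline{(x-z')}\,V(x)\big)\leq-c|x-z'|^2\quad\text{for $x$ near $z'$.}
\]
Consider the follower with inputs $0,y$ and weights $\varepsilon,\varepsilon\delta$. On a small disc $B$ centered at $z'$, \eqref{eqn:average} gives
\[
|x(t_0+2\pi)-z'|^2\leq(1-2c\varepsilon)|x(t_0)-z'|^2+O(\varepsilon^2).
\]
For small $\varepsilon$, then, $B$ is mapped into its interior. The output differs from $\sigma_{z'}$ by at most the radius of $B$ plus $O(\varepsilon)$. Thus $0$ and $y$ produce $\sigma_{z'}$.

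Now take $y=\sigma_w$ with $w\in\setS(Z)$, $w\neq z$. By \eqref{eqn:rho} the point $z'$ lies strictly between $z$ and $w$. A closed set that contains a point strictly between any two of its points is convex.
\end{proof}

For monotone dampers every follower has a well-defined periodic response.

\begin{lemma}\label{lem:monotone}
Let $\gamma$ be nondecreasing and let the inputs of \eqref{eqn:follower} be signals. Then the distance between two distinct solutions is nonincreasing and drops strictly over each period. There is exactly one $2\pi$-periodic solution, and it depends continuously on the inputs. If $\sum a_j\leq\kappa$, the inputs produce its output.
\end{lemma}

\begin{proof}
For two solutions,
\[
\frac12\frac{d}{dt}|x-\tilde x|^2=\sum_j a_j(p-\tilde p)\big(\gamma(y_j-p)-\gamma(y_j-\tilde p)\big)\leq0 .
\]
Suppose the distance is a positive constant during a period. Then $\gamma(y_j-p)=\gamma(y_j-\tilde p)$ for each $j$, so $x-\tilde x$ is constant and $p=\tilde p$ at only finitely many instants. A monotone function takes only countably many values more than once. Hence the continuous functions $\gamma(y_j-p)$ are constant. The constants are nonzero, since $\gamma$ vanishes only at zero. By \eqref{eqn:follower} the state then returns to its initial value after the period, so $p=\dot q$ has zero mean. But then $y_j-p$ vanishes somewhere, a contradiction.

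For existence, note that the right side of \eqref{eqn:energy} is at most $C-c|p|$ for some $C,c>0$. Suppose $|x(2\pi)|\geq|x(0)|$. Then $\int_0^{2\pi}|p|\leq C_1:=2\pi C/c$, so $q$ varies by at most $C_1$. If $|q(0)|$ were very large, $\dot p$ would be large and of one sign whenever $|p|\leq C_1$. Then $|p|>C_1$ for more than half of the period, which is impossible. So $q$ is bounded by a constant. Hence so is $x$ at some instant, and by \eqref{eqn:energy} so is $x(2\pi)$. We conclude that $|x(2\pi)|\leq\max\{|x(0)|,C_2\}$ for all solutions, and Brouwer's theorem gives a periodic one.

By the first part it is unique, and every disc centered on it is mapped into its own interior after a period. This gives the last assertion. The inclusion persists under small changes of the inputs, which gives continuity.
\end{proof}

A {\em cascade} on $Z$ is an array made of leaders and followers. There is one leader for each $z\in Z$; it listens to nobody and has state $x\equiv z$. The followers are numbered $1,\ldots,N$, and each listens only to leaders and to earlier followers, with total weight in $(0,\kappa]$. A {\em trap} is a product $\B$ of $N$ discs such that followers that start in $\B$ at time $0$ are in the interior of $\B$ at time $2\pi$.

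\begin{lemma}\label{lem:realize}
For each $y\in\F(Z)$ and $\eta>0$ there are a cascade on $Z$, a trap $\B$, and an oscillator $j$ such that $|p_j-y|<\eta$ on $[0,2\pi]$ for all solutions starting in $\B$.
\end{lemma}

\begin{proof}
The set of signals for which this holds for all $\eta$ is closed. It contains $\sigma_z$ for $z\in Z$, with $N=0$. Suppose that its members $y_1,\ldots,y_k$ produce $y$, and take weights and a disc as in Definition~\ref{def:produce} with $t_0=0$. By compactness the two conclusions of that definition persist when the inputs are replaced by sufficiently close continuous functions on $[0,2\pi]$. Take accurate enough cascades for $y_1,\ldots,y_k$, let them share their leaders, and append the new follower. So the set contains $y$, and therefore all of $\F(Z)$.
\end{proof}

\section{Escape from the convex hull}\label{sec:escape}

By \eqref{eqn:rho}, the averaged force between two oscillators points from one to the other. We now show that the true force need not. For most dampers it is enough to put one follower between two leaders.

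Call a pair $u,v>0$ {\em admissible} if $\rho'(u)/\rho(u)+\rho'(v)/\rho(v)>0$. For $r\neq0$ put $\varphi_r(t):=\gamma(r\cos t)/\rho(r)$, so that $\Pi\varphi_r=1$. The even function
\[
D:=\varphi_v-\varphi_{-u}=\sum_{k\geq0}D_k\cos kt
\]
has $D_1=0$ and $D(\pi/2)=0$. Hence the number
\[
Q(u,v):=\pi\sum_{k\geq2}\frac{k^2}{k^2-1}D_k^2
\]
is positive unless $D\equiv0$.

\begin{lemma}\label{lem:lag}
Let $(u,v)$ be admissible. For small $\varepsilon>0$, the follower with inputs $-u\cos t$, $v\cos t$ and weights $\varepsilon/\rho(u)$, $\varepsilon/\rho(v)$ has a periodic output $y_\varepsilon=O(\varepsilon)$, which the inputs produce with these weights. As $\varepsilon\to0$,
\begin{equation}\label{eqn:lag}
\im G_{y_\varepsilon}(-v)=-\varepsilon\frac{\rho(v)Q(u,v)}{u+v}+o(\varepsilon),\qquad
\im G_{y_\varepsilon}(u)=\varepsilon\frac{\rho(u)Q(u,v)}{u+v}+o(\varepsilon).
\end{equation}
\end{lemma}

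\begin{proof}
The follower obeys
\begin{equation}\label{eqn:gate}
\dot x=\varepsilon e^{-\ii t}\left[\frac{\gamma(-u\cos t-p)}{\rho(u)}+\frac{\gamma(v\cos t-p)}{\rho(v)}\right].
\end{equation}
At $p=0$ the bracket equals $D$. Put $K_0(t):=\gamma'(-u\cos t)/\rho(u)+\gamma'(v\cos t)/\rho(v)$. As $K_0$ is even, the real-linear map $Hz:=\Pi(K_0\sigma_z)$ is diagonal in the basis $1,\ii$. Its entries are
\[
\int_0^{2\pi}K_0\cos^2t\,dt=\frac{\rho'(u)}{\rho(u)}+\frac{\rho'(v)}{\rho(v)},\qquad
\int_0^{2\pi}K_0\sin^2t\,dt=\frac1u+\frac1v,
\]
where we used \eqref{eqn:parts}. Both are positive.

If $x(t_0)$ and $\varepsilon$ are small, then $p$ is small in $C^1$. By Lemma~\ref{lem:diff}, an initial difference $z$ between two such solutions becomes $z-\varepsilon Hz+\varepsilon\,o(1)|z|$ after a period, uniformly for $t_0\in[0,2\pi]$. So on a fixed small disc about $0$ the period map is a contraction with constant $1-c\varepsilon$. Since $\Pi D=0$, it moves $0$ by $O(\varepsilon^2)$. There is therefore a periodic solution $x_\varepsilon=O(\varepsilon)$. Small discs centered at $x_\varepsilon(t_0)$ show that its output $y_\varepsilon$ is produced.

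The functions $x_\varepsilon/\varepsilon$ are bounded and have derivative $e^{-\ii t}(D+O(\varepsilon))$. Along a subsequence they converge uniformly to a periodic $X$ with $\dot X=e^{-\ii t}D$. Write $Xe^{\ii t}=h+\ii g$. Then $y_\varepsilon/\varepsilon\to h$, $h=\dot g$, and $\ddot g+g=D$. Define $\ell(r):=\int_0^{2\pi}\varphi_r\dot h\,dt$. For $k\geq2$ the $k$th harmonic of $\dot h$ is $\frac{k^2}{k^2-1}D_k\cos kt$, so Parseval's identity gives
\begin{equation}\label{eqn:ell}
\ell(v)-\ell(-u)=\int_0^{2\pi}D\dot h\,dt=Q(u,v).
\end{equation}
By Lemma~\ref{lem:diff} and \eqref{eqn:parts}, for each $r\neq0$,
\begin{equation}\label{eqn:first}
\im\Pi\gamma(r\cos t\pm y_\varepsilon)=\mp\varepsilon\frac{\rho(r)}{r}\ell(r)+o(\varepsilon).
\end{equation}
Since $x_\varepsilon$ is periodic, $\Pi$ annihilates the bracket in \eqref{eqn:gate}. Thus $\ell(-u)/u+\ell(v)/v=0$. With \eqref{eqn:ell} this yields
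\[
\ell(v)=\frac{vQ(u,v)}{u+v},\qquad \ell(-u)=-\frac{uQ(u,v)}{u+v}.
\]
These values do not depend on the subsequence. Now \eqref{eqn:lag} is \eqref{eqn:first} with $r=v$ and $r=-u$.
\end{proof}

\begin{claim}\label{clm:Q}
If $\gamma$ is not a power law, then $Q(u,v)>0$ for some admissible pair. For this pair, $\setS(\{-u,v\})$ contains a nonreal point.
\end{claim}

\begin{proof}
Suppose $\varphi_v=\varphi_{-u}$ for all admissible pairs. By \eqref{eqn:slope}, $\rho'/\rho$ is unbounded above. So for each $v>0$ there is a $u$ such that $(u,v)$ and $(u,1)$ are both admissible, whence $\varphi_v=\varphi_1$. Dividing by the values at $t=0$, we get
\[
\frac{\gamma(vs)}{\gamma(v)}=\frac{\gamma(s)}{\gamma(1)}\qquad(v>0,\ |s|\leq1).
\]
Thus $\gamma/\gamma(1)$ is continuous and multiplicative on $(0,\infty)$, so it equals $s^n$ there. The Lipschitz condition gives $n\geq1$. Taking $s=-1$ shows that $\gamma(-v)/\gamma(v)$ is constant. The constant is $-1$, because $\varphi_{-u}=\varphi_1=\varphi_u$ for some $u$. So $\gamma$ is a power law.

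Now let $Q(u,v)>0$. The convex set $\setS(\{-u,v\})$ contains $[-u,v]$, and hence at least one of the points $-v$ and $u$. At that point $G_{y_\varepsilon}$ is nonreal for small $\varepsilon$, by \eqref{eqn:lag}. Lemma~\ref{lem:pull} gives the result.
\end{proof}

Under a power law, a follower between two leaders has an exactly sinusoidal periodic output, and the argument above gives nothing. We use homogeneity instead, which lets us trade large weights for large amplitudes.

\begin{lemma}\label{lem:power}
Let $\gamma$ be a power law with $n>1$. Then there is a finite $Z\subset\{\im z\leq0\}$ such that $\setS(Z)$ contains a point with positive imaginary part.
\end{lemma}

\begin{proof}
Absorbing a constant in the weights, take $\gamma(s)=|s|^{n-1}s$. Start from the signals $\sigma_z$ with $\im z\leq0$, that is, $\alpha\cos t+\beta\sin t$ with $\beta\geq0$. Let $\K_0$ consist of all signals obtained from them by finitely many passages to the periodic output of a follower, with no bound on the weights. Let $\K$ be the closure of $\K_0$.

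By Lemma~\ref{lem:monotone}, $\K$ is closed under the same operation. Oddness and uniqueness show that all these signals, and the corresponding positions $q$, change sign under $t\mapsto t+\pi$. Multiplying all signals by $\lambda>0$ and all weights by $\lambda^{1-n}$ preserves the equations, so $\lambda\K=\K$.

It suffices to find $f\in\K$ with $\int_0^{2\pi}\gamma(f)\sin t\,dt<0$. Such an $f$ can then be taken in $\K_0$. After scaling by a large $\lambda$, all followers used to obtain it have total weight at most $\kappa$. Thus $f\in\F(Z)$ for a finite $Z\subset\{\im z\leq0\}$, and we may assume $0\in Z$. As $\im G_f(0)>0$, Lemma~\ref{lem:pull} finishes the proof. So put $I:=(-\pi/2,\pi/2)$ and suppose, for a contradiction, that
\begin{equation}\label{eqn:suppose}
\int_I\gamma(f)\sin t\,dt\geq0\qquad\text{for all }f\in\K .
\end{equation}

{\em Step 1: two operations on $\K$.} Let $y_j\in\K$, $b_j>0$, and $\Phi(t,p):=\sum b_j\gamma(y_j(t)-p)$. Let $y(t)$ be the unique zero of $\Phi(t,\cdot)$. We show that the periodic solution of $\dot q=p$, $\dot p=-q+a\Phi(t,p)$ satisfies $p\to y$ uniformly as $a\to\infty$, so that $y\in\K$.

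By \eqref{eqn:energy}, $\int_0^{2\pi}p\Phi\,dt=0$. This bounds $\int_0^{2\pi}|p|$ independently of $a$, and hence bounds $q$, since $q(t+\pi)=-q(t)$. Let $\tilde y$ be smooth and periodic with $|\tilde y-y|<\eta$. At an extremum of $p-\tilde y$ we have $\Phi=(q+\dot{\tilde y})/a=O(1/a)$, so $|p-y|<\eta$ there for large $a$. Hence $|p-y|<3\eta$ everywhere.

Inputs $f,g$ with $b=(1,1)$ give $y=(f+g)/2$. Inputs $f,g,0$ with $b=(1,1,M)$ give a $y$ with $\gamma(M^{1/n}y)=\gamma(f-y)+\gamma(g-y)$, and $y\to0$ uniformly as $M\to\infty$. Therefore $\K$ is closed under
\[
f+g\qquad\text{and}\qquad f\oplus g:=\gamma^{-1}\big(\gamma(f)+\gamma(g)\big).
\]

{\em Step 2: a sign test.} Let $f\in\K$. As $M\to\infty$,
\[
(nM^{n-1})^{-1/n}\big[(f+M\cos t)\oplus(-M\cos t)\big]\to Tf:=\gamma^{-1}\big(|\cos t|^{n-1}f\big)
\]
uniformly. Hence $\K$ contains the iterates
\[
T^kf=|\cos t|^{1-n^{-k}}|f|^{n^{-k}}\sgn f .
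\]
For $k\geq1$ they are bounded by a constant times $|\cos t|^{1-1/n}$, and they tend pointwise to $|\cos t|\sgn f$. Applying \eqref{eqn:suppose} to $T^k(f-c\cos t)$, and using $\int_I\cos^nt\sin t\,dt=0$, we get
\begin{equation}\label{eqn:sign}
\int_I\frac{1+\sgn(f-c\cos t)}{2}\cos^nt\,\sin t\,dt\geq0\qquad(f\in\K,\ c\in\Real).
\end{equation}
The signals $\cos t+\int_2^3T^k(\sin t-c\cos t)\,dc$ also belong to the closed convex cone $\K$. They converge uniformly to the signal $g$ given on $I$ by
\[
g(t)=\cos t\int_2^3\big(1+\sgn(\tan t-c)\big)\,dc .
\]
So $g\in\K$. This signal is Lipschitz, vanishes on $J:=[-\pi/2,\arctan2]$, and has positive integral over $I$. Define $w_0>0$ by $w_0^n=\frac12\int_Ig$.

{\em Step 3: a signal that fails the test.} Let $p\in\K$ be the periodic output of
\[
\dot q=p,\qquad \dot p=-q+\varepsilon^{-n}\gamma(g-p).
\]
Let $\tilde q$ be the primitive of $g$ with $\tilde q(t+\pi)=-\tilde q(t)$. It equals $-w_0^n$ on $J$. Integrating over a period, we have
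\[
\varepsilon^{-n}\int|g-p|^{n+1}=\int(\dot p+q)(g-p)=\int(\dot g+\tilde q)(g-p).
\]
By H\"older's inequality $\|g-p\|_{L^{n+1}}=O(\varepsilon)$. Hence $q\to\tilde q$ uniformly as $\varepsilon\to0$.

On $J$ the function $w:=p/\varepsilon$ satisfies
\[
\varepsilon\dot w=-q-\gamma(w),\qquad \dot q=\varepsilon w .
\]
Compare it with the equations $dw/d\tau=w_0^n\pm\eta-\gamma(w)$, where $\tau=t/\varepsilon$. Since $n>1$, their solutions approach equilibrium uniformly in the initial value. It follows that $w\to w_0$ uniformly on $[-\pi/2+\sqrt\varepsilon/2,\arctan2]$. On that interval $\zeta:=\dot w/\varepsilon$ is $O(\varepsilon^{-2})$ and satisfies $\varepsilon\dot\zeta=-w-\gamma'(w)\zeta$. After a further time $\sqrt\varepsilon/2$ the effect of its initial value is exponentially small in $1/\sqrt\varepsilon$. Therefore
\begin{equation}\label{eqn:creep}
w\to w_0,\qquad \frac{\dot w}{\varepsilon}\to-\frac{w_0}{\gamma'(w_0)}<0
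\end{equation}
uniformly on $J_\varepsilon:=[-\pi/2+\sqrt\varepsilon,\arctan2]$.

For small $\varepsilon$ the function $w-\sqrt2\,w_0\cos t$ thus has exactly two zeros in $J_\varepsilon$, namely $t_1\to-\pi/4$ and $t_2\to\pi/4$. It is negative between them and positive elsewhere in $J_\varepsilon$. By \eqref{eqn:creep}, $w(t_1)-w(t_2)$ is at least a positive constant times $\varepsilon$. Hence $\cos^{n+1}t_1-\cos^{n+1}t_2\geq b\varepsilon$ for some $b>0$.

Use \eqref{eqn:sign} with $f=p$ and $c=\varepsilon\sqrt2\,w_0$. Since $\cos^nt\sin t$ has the sign of $t$, the integral there is at most
\[
\left(\int_{-\pi/2+\sqrt\varepsilon}^{t_1}+\int_{t_2}^{\pi/2}\right)\cos^nt\,\sin t\,dt
\leq\frac{\varepsilon^{(n+1)/2}-b\varepsilon}{n+1}.
\]
This is negative for small $\varepsilon$, a contradiction.
\end{proof}

The escape obtained so far may be tiny. Convexity makes it complete.

\begin{theorem}\label{thm:plane}
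Let $\gamma$ be a nonlinear damper and $\kappa>0$.
\begin{itemize}
\item[(a)] There is a three-point set $Z$ with $\setS(Z)=\Complex$.
\item[(b)] If $\gamma$ is not a power law, then $\setS(\{0,R\})=\Complex$ for all large $R$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a). By Claim~\ref{clm:Q} and Lemma~\ref{lem:power} there are a finite $Z_0$ and a point $z_0\in\setS(Z_0)$ outside the convex hull of $Z_0$. After a rigid motion, $Z_0\subset\{\im z<0\}$ and $\im z_0>0$. Then $Z_0$ lies in a large disc $B_0$ that touches the real axis from below at $0$.

Let $Z$ consist of the vertices of a triangle containing $B_0$. The closed convex set $\setS(Z)$ contains $B_0$. If it is not $\Complex$, slide $B_0$ inside $\setS(Z)$ until it touches the boundary. A supporting line of $\setS(Z)$ at the point of contact is tangent to the disc. The rigid motion that takes $B_0$ to this disc and $0$ to the point of contact takes $Z_0$ into $\setS(Z)$, and takes $z_0$ beyond the supporting line. This contradicts (S1) and (S2).

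Part (b). By Claim~\ref{clm:Q} there are $d>0$ and a nonreal $\lambda$ with $\lambda d\in\setS(\{0,d\})$. Put $\setS=\setS(\{0,R\})$, where $R>d$. Whenever $A,B\in\setS$ and $|A-B|=d$, properties (S1) and (S2) put both $A+\lambda(B-A)$ and $B+\lambda(A-B)$ in $\setS$. These points lie on opposite sides of the line $AB$, at distance $|\im\lambda|d$ from it, and within $(1+|\lambda|)d$ of $A$. So $\setS$ has interior. Also, there is $\alpha\in(0,\pi/3)$, depending only on $\lambda$, such that no supporting line at $A$ makes an angle less than $\alpha$ with $AB$.

Suppose $\setS\neq\Complex$. Its boundary then contains an arc of length $R$, along which the tangent turns by at most $2\pi$. If $R$ is large, the tangent turns by less than $\alpha$ along some subarc of length $2d$. This subarc has a chord $AB$ of length $d$. Its one-sided tangent at $A$ is a supporting line that makes an angle less than $\alpha$ with $AB$, a contradiction.
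\end{proof}

\section{Failure of synchronization}\label{sec:fail}

We now let the leaders listen, very weakly, to the signals they have generated.

\begin{lemma}\label{lem:close}
Let $\kappa\leq1/(2\omega)$ and $Z=\{z_1,\ldots,z_k\}$. Suppose that for each $l$ there are finitely many signals $y_{le}\in\F(Z)$ such that the nonnegative combinations of the vectors $G_{y_{le}}(z_l)$ fill $\Complex$. Then for each $\delta>0$ some strongly connected normalized array~\eqref{eqn:rot} has a $2\pi$-periodic solution with
\[
x_l(0)=z_l\quad\text{and}\quad|x_l(t)-z_l|<\delta\qquad(t\in\Real,\ l=1,\ldots,k).
\]
\end{lemma}

\begin{proof}
Choose continuous functions $b_{le}\geq0$ on the unit disc $U$ with
\[
\sum_eb_{le}(w)G_{y_{le}}(z_l)=w .
\]
This can be done by representing $\pm1,\pm\ii$ and using the positive and negative parts of $\re w$ and $\im w$. Take $\eta$ so small that changing each $y_{le}$ by at most $\eta$ changes these sums by at most $1/2$. Apply Lemma~\ref{lem:realize} to each $y_{le}$ and let the cascades share their leaders. We obtain one cascade, a trap $\B$, and oscillators $j(l,e)$ whose outputs are within $\eta$ of $y_{le}$.

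For $w=(w_1,\ldots,w_k)\in U^k$, let leader $l$ listen to $j(l,e)$ with weight $\varepsilon b_{le}(w_l)$; a self-loop has no effect and is dropped. Add the weight $\varepsilon^2$ along a directed cycle through all oscillators. For small $\varepsilon>0$ the array is strongly connected and normalized. Start the leaders at $z_l$ and the followers at $X\in\B$, and consider the continuous map
\begin{equation}\label{eqn:brouwer}
(X,w)\mapsto\left(X(2\pi),\ \Big(w_l-\frac{x_l(2\pi)-z_l}{\varepsilon}\Big)_{l=1}^k\right).
\end{equation}
As $\varepsilon\to0$ the solution on $[0,2\pi]$ tends to that of the cascade, uniformly in $(X,w)$. Also $(x_l(2\pi)-z_l)/\varepsilon$ converges uniformly to a vector within $1/2$ of $w_l$. So for small $\varepsilon$ the map sends $\B\times U^k$ into its interior, and Brouwer's theorem gives a fixed point. For the corresponding weights all states return to their initial values at time $2\pi$. The leaders move by $O(\varepsilon)$ in between.
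\end{proof}

\begin{theorem}\label{thm:pattern}
Let $\gamma$ be a nonlinear damper, let $\omega,\delta>0$, and let $\xi_1^*,\ldots,\xi_k^*\in\Real^2$ be distinct. Then some strongly connected normalized array~\eqref{eqn:array}, with $m\geq k$, has a $2\pi/\omega$-periodic solution with the following property. For $i\leq k$, oscillator $i$ starts at $\xi_i^*$ and stays forever within $\delta$ of the free oscillation that starts there.
\end{theorem}

\begin{proof}
Take $\kappa=1/(2\omega)$. Let $Z$ consist of the points of $\Complex$ that represent the $\xi_i^*$ and the three points of Theorem~\ref{thm:plane}(a). Then $\F(Z)$ contains every $\sigma_z$. Apply Lemma~\ref{lem:close} with $y_{le}=\sigma_{z_l+e}$ for $e\in\{\pm1,\pm\ii\}$. By \eqref{eqn:rho}, $G_{y_{le}}(z_l)=\rho(1)e$.
\end{proof}

For $k\geq2$ this solution is asynchronous. Together with the linear case, this solves our problem.

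\begin{theorem}\label{thm:main}
Let $\gamma$ be a damper and $\omega>0$. The following are equivalent.
\begin{itemize}
\item[(a)] Every connected normalized array~\eqref{eqn:array} synchronizes.
\item[(b)] Every strongly connected normalized array~\eqref{eqn:array} synchronizes.
\item[(c)] $\gamma$ is linear.
\end{itemize}
\end{theorem}

\begin{remark}
The construction carries over to weakly nonlinear Li\'enard oscillators. Translate all $x_i$ by a large real constant, so that the solutions used in \eqref{eqn:brouwer} lie in $\{\re x>0\}$. Then add $-\nu f(q_i)p_i$ to $\dot p_i$, with $f$ locally Lipschitz. For small $\nu>0$ the map~\eqref{eqn:brouwer} still sends its domain into itself. So for each nonlinear damper, each $\omega$, and all sufficiently small $\nu$, some strongly connected normalized Li\'enard array has an asynchronous periodic solution whose phases lie in an open semicircle at every instant. The semicircle condition of \cite{tuna10} is therefore not sufficient by itself.
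\end{remark}

A periodic solution might be unstable and so never observed. For the usual saturating and sector-bounded monotone dampers we next obtain an open set of asynchronous solutions.

\begin{theorem}\label{thm:open}
Let $\gamma$ be a nonlinear damper satisfying {\em (D1)} and {\em (D2)}, and let $\omega,\Delta>0$.
\begin{itemize}
\item[(a)] Some strongly connected normalized array~\eqref{eqn:array} has a nonempty open set of initial conditions for which $|\xi_1(t)-\xi_2(t)|\geq\Delta$ for all $t\geq0$.
\item[(b)] Some strongly connected normalized array~\eqref{eqn:array}, whose graph is balanced and whose nonzero weights are all equal, has a solution with $|\xi_1(t)-\xi_2(t)|\geq\Delta$ for all $t\geq0$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a). Let $L$ be the Lipschitz constant of $\gamma$ and put $\kappa=\min\{1/(2\omega),1/(320\pi L)\}$. A nonlinear power law is not globally Lipschitz, so Theorem~\ref{thm:plane}(b) gives $R_*\geq\max\{1,2\Delta\}$ with $\setS(\{0,R_*\})=\Complex$.

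Apply Lemma~\ref{lem:realize} to $\sigma_{R_*+1}$. We get a cascade with leaders $x_A=0$, $x_B=R_*$ and followers $x_1,\ldots,x_N$. After a small decrease its weights are rational. By Lemma~\ref{lem:monotone} it has exactly one $2\pi$-periodic solution, which starts in the trap by Brouwer's theorem. If $\eta$ was small enough, the periodic output $y$ of the designated follower satisfies
\begin{equation}\label{eqn:repel}
\re G_y(R_*)>0 .
\end{equation}
Let $B$ listen to this follower with a small rational weight $\varepsilon$. Add the weight $\varepsilon^2$ along a directed cycle through all oscillators. Put $R(t):=|x_B(t)-x_A(t)|$ and consider the inequalities
\begin{equation}\label{eqn:cone}
|x_j-x_A|\leq100^jR,\qquad j=1,\ldots,N .
\end{equation}
Below, $c$ and $C$ denote positive constants that do not depend on $\varepsilon$ or on the solution.

We first show that, for small $\varepsilon$, if \eqref{eqn:cone} holds at time $0$ and $R_0:=R(0)\geq R_*$, then \eqref{eqn:cone} holds at time $2\pi$. Translate so that $x_A(0)=0$, and put $r_j:=100^jR_0$. As long as $|x_A|,|x_B|\leq2R_0$ and $|x_j|\leq2r_j$, the new edges contribute at most $2\varepsilon\mu(4r_N)\leq C\varepsilon\mu(R_0)$ to any speed, by (D2). The old edges contribute at most $4\kappa Lr_j$ to the speed of $x_j$. Since $\mu(R_0)\leq2LR_0$, these bounds persist on $[0,2\pi]$. During this time the leaders move by at most $C\varepsilon\mu(R_0)$, and $x_j$ moves by at most $r_j/20$. This settles the case $|x_j(0)|\leq r_j/2$.

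Let $|x_j(0)|>r_j/2$. Then $p_j\geq r_j/5$ during a third of the period and $p_j\leq-r_j/5$ during another third. Each old input $p_i$ of $j$ satisfies $|p_i|\leq r_j/50$, and $p_j\gamma(p_i-p_j)$ can be positive only when $|p_j|\leq r_j/50$. By monotonicity,
\[
\int_0^{2\pi}p_j\gamma(p_i-p_j)\,dt\leq2\pi r_j\,\mu(r_j/10)\left(\frac1{50}-\frac1{15}\right).
\]
Now \eqref{eqn:energy} gives $|x_j(2\pi)|\leq r_j-c\mu(R_0)$. For small $\varepsilon$ this margin absorbs the motion of the leaders, so \eqref{eqn:cone} holds at time $2\pi$.

Consider the open set of initial conditions where $R>2R_*$ and \eqref{eqn:cone} is strict. We claim that, for small $\varepsilon$, their solutions satisfy $R(2\pi k)\geq R_*$ for all $k$. As $R$ changes by a factor $1+O(\varepsilon)$ within a period, this gives $R(t)\geq\Delta$ for all $t\geq0$, which is (a).

Suppose the claim fails along a sequence $\varepsilon\to0$. For each $\varepsilon$ take a solution and the first $k$ with $R(2\pi(k+1))<R_*$. Then $k\to\infty$, and $R(2\pi(k-i))\to R_*$ for each fixed $i\geq0$. Shift time by $2\pi k$ and translate so that $x_A(0)=0$. By the estimates above, a subsequence converges locally uniformly to a bounded solution on $(-\infty,2\pi]$ of the cascade with leaders $0$ and $R_*e^{\ii\theta}$, for some $\theta$.

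This limit is the periodic solution of that cascade. Otherwise take the first follower at which the two differ. Its distance from the periodic solution is bounded above and below in the distant past. By Lemma~\ref{lem:monotone} and compactness, it drops by a fixed amount in each of infinitely many periods, which is impossible. By symmetry and uniqueness we conclude that, in the shifted time,
\[
\frac{R(2\pi)-R(0)}{\varepsilon}\to\re G_y(R_*).
\]
The left side is negative, contradicting \eqref{eqn:repel}.

Part (b). Write the weights just constructed as $a_{ij}=k_{ij}/M$ with integers $k_{ij}$ and $M$. The Laplacian of a strongly connected graph with rational weights has a positive rational left null vector. So there are integers $n_j\geq\max k_{il}$ with
\[
\sum_in_ik_{ij}=n_j\sum_lk_{jl}\qquad\text{for all }j .
\]
Replace oscillator $j$ by $n_j$ copies. Let each copy of $i$ listen, with weight $1/M$, to $k_{ij}$ distinct copies of $j$, handing out the copies of $j$ in cyclic order. Each copy of $j$ then has exactly $\sum_lk_{jl}$ listeners, so the graph is balanced. Any weakly connected component of a balanced graph is strongly connected, and here it contains a copy of every oscillator. Keep one component and let each copy move as its original does in a solution from (a).
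\end{proof}

\section{Frequency and the size of the array}

Raising the frequency never removes the counterexamples. The last result shows exactly how fast it makes the periodic ones grow. Let $m(\omega)$ be the least number of oscillators in a connected normalized array~\eqref{eqn:array} that has an asynchronous $2\pi/\omega$-periodic solution.

\begin{theorem}\label{thm:size}
Let $\gamma$ be a nonlinear damper satisfying {\em (D1)} and {\em (D3)}. There are constants $c,C>0$, depending only on $\gamma$, such that $c\,\omega\leq m(\omega)\leq C\omega$ for all large $\omega$.
\end{theorem}

\begin{proof}
{\em Upper bound.} We choose $(u,v)$ in Lemma~\ref{lem:lag} so that $|\im G_{y_\varepsilon}(-u)|\geq c\varepsilon$ for small $\varepsilon$. If $\gamma$ is odd, take the pair from Claim~\ref{clm:Q}. Then $\varphi_u=\varphi_{-u}$, so $\ell(u)=\ell(-u)\neq0$ and \eqref{eqn:first} applies. If $\gamma$ is not odd, take $u=v$ with $\gamma(-u)\neq-\gamma(u)$. This pair is admissible, since (D1) gives $\rho'>0$. It has $D(0)\neq0$, so the first formula in \eqref{eqn:lag} applies.

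Choose $\varepsilon$ so that the total weight of this follower is $\kappa=1/(2\omega)$. Since $G_{y_\varepsilon}(-u)=\rho(u)+O(\varepsilon)$, its argument $\alpha$ satisfies $c/\omega\leq|\alpha|<\pi/2$ for large $\omega$. Let $N$ be the least integer with $2\pi/N<|\alpha|$, so that $N=O(\omega)$. Put leaders $z_1,\ldots,z_N$ at the vertices of a regular polygon of side $u+v$. Number them counterclockwise if $\alpha<0$ and clockwise otherwise. On each side put a copy of the follower, using the rigid motion that takes $-u,v$ to $z_l,z_{l+1}$.

At $z_l$ consider the forces $G$ of leader $l+1$, of leader $l-1$, and of the follower between $z_l$ and $z_{l+1}$. Measured from the side $z_lz_{l+1}$ toward the interior of the polygon, their directions are
\[
0,\qquad \pi-2\pi/N,\qquad -|\alpha| .
\]
They lie in no closed half-plane, so their nonnegative combinations fill $\Complex$. Apply the construction of Lemma~\ref{lem:close}. By Lemma~\ref{lem:lag}, the leaders and these $N$ followers already supply all the signals to any accuracy. So the array has $2N$ oscillators.

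{\em Lower bound.} Take a $2\pi$-periodic solution of a connected normalized array~\eqref{eqn:rot}. Write $p_i=\sigma_{z_i}+h_i$, where $h_i$ contains the harmonics of order at least two, and put $H_i:=\|h_i\|_{L^2[0,2\pi]}$.

Order the strongly connected components so that each listens only to itself and to earlier ones. By connectedness, every component but the first listens to an earlier one. We show by induction that, if $m<c\,\omega$, all $x_i$ are equal to one constant. Let $\mathcal C$ be a component, and translate so that $x_j\equiv0$ in all earlier components. If $\mathcal C$ is a single oscillator that listens to nobody, there is nothing to prove. Otherwise, for $i\in\mathcal C$ put
\[
g_{ij}:=\frac{\rho(|z_j-z_i|)}{|z_j-z_i|},\qquad P_{ij}:=\frac{a_{ij}g_{ij}}{\sum_ka_{ik}g_{ik}},
\]
with $g_{ij}:=1$ if $z_i=z_j$. By (D1) and (D3) the $g_{ij}$ lie between two positive constants. Hence $a_{ij}\leq CP_{ij}/\omega$. Define
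\[
e_i:=\sum_jP_{ij}(z_j-z_i),\qquad d_i:=\sum_jP_{ij}|z_j-z_i| .
\]
The force $F_i=\sum_ja_{ij}\gamma(p_j-p_i)$ satisfies $\ddot q_i+q_i=F_i$. So $\Pi F_i=0$ and $H_i\leq\|F_i\|_{L^2}$. With \eqref{eqn:rho} and the Lipschitz condition, these two facts give
\[
|e_i|\leq C\sum_jP_{ij}(H_i+H_j),\qquad
H_i\leq\frac C\omega\Big(d_i+\sum_jP_{ij}(H_i+H_j)\Big).
\]
By the Perron--Frobenius theorem, the restriction of $P$ to $\mathcal C$ has a positive left eigenvector $\beta$ with eigenvalue $\lambda\in[0,1]$. Multiply the last two inequalities by $\beta_i$ and sum over $i\in\mathcal C$. For large $\omega$ we obtain
\begin{equation}\label{eqn:E}
E:=\sum_i\beta_i|e_i|\leq\frac C\omega\sum_i\beta_id_i .
\end{equation}
Summing $|z_i|\leq\sum_jP_{ij}|z_j|+|e_i|$ in the same way gives $(1-\lambda)\sum_i\beta_i|z_i|\leq E$.

Fix $k\in\mathcal C$. The function $\psi(z):=|z-z_k|-|z_k|$ is convex, has Lipschitz constant one, and vanishes at $0$. Put $W_i:=\sum_jP_{ij}\psi(z_j)-\psi(z_i)$. Jensen's inequality gives $W_i\geq-|e_i|$, while $W_k=d_k$. Also
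\[
\sum_i\beta_iW_i=(\lambda-1)\sum_i\beta_i\psi(z_i)\leq(1-\lambda)\sum_i\beta_i|z_i|\leq E .
\]
Therefore $\beta_kd_k\leq2E$. Summing over $k$ and using \eqref{eqn:E}, we get $E\leq2CmE/\omega$. If $m<\omega/(2C)$, then $E=0$. Hence all $d_i$ vanish, and then so do all $H_i$. Thus $x_i\equiv z_i$ on $\mathcal C$, and $z_i=z_j$ whenever $i\in\mathcal C$ listens to $j$. This completes the induction.
\end{proof}

\section{Conclusion}

At every frequency, linear dampers are the only ones that synchronize all connected normalized arrays of harmonic oscillators. The harmonics created by any other damper let the array leave the convex hull to which averaging would confine it. Under (D1) and (D2) the failure occurs for an open set of initial conditions. Under (D1) and (D3), asynchronous solutions of the natural period first appear in arrays whose size is of order $\omega$. Two questions remain open here: whether an open set of asynchronous solutions exists for every nonlinear damper, and whether under (D1) and (D3) all solutions of connected normalized arrays synchronize when $m<c\,\omega$.

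\end{document}
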